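# The Exact Worst-Case Price of Knapsack Constraints in Known-Order Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a prophet inequality can deteriorate when budgets are added to its feasibility constraint. Elements arrive in a known order, in independent batches with additive, XOS or subadditive rewards, and the selected set must belong to an arbitrary downward-closed family. We prove that if the family admits a competitive ratio of $1/\rho$, then its intersection with any $m$ knapsack constraints admits a ratio of $1/(\rho+1+mh)$, where $h=1.69103\ldots$ is the harmonic constant of bin packing. For every $m$, no smaller additive term holds for all families. The worst-case price of one budget is thus exactly $2.69103\ldots$. General constraints obey no such rule: two families with ratios arbitrarily close to $1$ can have an intersection with ratio arbitrarily close to $0$. We also prove a version of the upper bound for contention resolution schemes that needs no knowledge of the future arrival order. It gives a ratio of $0.213$ for online capacitated general matching with a knapsack, whatever the budget. Our guarantees are information-theoretic, and we make no claim about running time.

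## 1 Introduction

In this paper, we study the effect of a budget on an arbitrary online selection problem. Rewards with known distributions are revealed over time, and a decision maker irrevocably selects a feasible set. A prophet inequality compares its expected reward with that of the offline optimum, called the prophet. We call the reciprocal of the best competitive ratio the ***prophet factor***.

Wu et al. (2026) introduced one such problem, Online Capacitated General Matching with Knapsack (OCGMK). Without the knapsack they obtain a factor of $2$. With it, their factor becomes $2(3+e^{-2})\beta$, where $\beta>1$ is the total cost of all edges divided by the budget. Their algorithm runs a matching filter and a knapsack filter and keeps what both accept, so the two losses multiply. The standard way of combining online contention resolution schemes (OCRS) is also multiplicative (Feldman, Svensson, and Zenklusen 2021). This raises a question that is not specific to matching: *what does a budget cost a prophet inequality?*

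Three difficulties stand in the way. (i) The given algorithm is a ***black box***. A guarantee against the prophet need not come with an OCRS or with prices, and the algorithm may spend far more than the prophet does. (ii) The two constraints have a ***coupled state***. The budget may run out on exactly those sample paths on which the algorithm is about to earn its reward. (iii) There is ***no room for a constant-factor loss*** on the algorithm's reward, since such a loss would multiply the prophet factor.

**Our Contribution** Let $k_1=1$ and $k_{i+1}=k_i(k_i+1)$, and put
$$h=\sum_{i\ge1}\frac1{k_i}=1+\frac12+\frac16+\frac1{42}+\cdots=1.69103\ldots$$

(i) For every downward-closed family and every known arrival order, $m$ budgets raise the prophet factor by at most $1+mh$ (Theorem 1). We let the black box ignore the budgets and pack its selections into bins online. Each bin is then the output of a feasible online policy.

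(ii) The term $1+mh$ is best possible for every $m$, even when elements arrive one at a time (Theorem 2).

(iii) When the black box is an OCRS, an explicit algorithm achieves the same additive term without knowing the future order (Theorem 3). This improves the ratio for OCGMK from about $0.159/\beta$ to $0.213$.

(iv) Prophet inequalities do not compose in general. A family with factor at most $1+\varepsilon$ and a system of disjoint capacity constraints with factor at most $1+\varepsilon$ can have an intersection with an arbitrarily large factor (Theorem 4).

Appendix A discusses earlier work and credits the ideas that we borrow.

## 2 The Budgeted Selection Problem

### 2.1 Problem Formulation

A finite set $E$ is partitioned into batches $E_1,\dots,E_T$. A nonempty downward-closed family $\mathcal F\subseteq2^E$ describes the feasible sets. There are $m\ge1$ budgets, each normalized to $1$, and element $e$ costs $d_j(e)\in[0,1]$ in budget $j$. We write
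$$\mathcal K=\Big\{S\subseteq E:\sum_{e\in S}d_j(e)\le1\text{ for all }j\in[m]\Big\}.$$

Batch $t$ has a monotone reward function $r_t:2^{E_t}\to\mathbb R_{\ge0}$ with $r_t(\emptyset)=0$. The reward of a set is $r(S)=\sum_t r_t(S\cap E_t)$. We fix one of three classes for the functions $r_t$: additive, XOS (maxima of nonnegative additive functions), or subadditive.

An instance $I$ specifies independent, finitely supported distributions for $r_1,\dots,r_T$. Rewards within a batch may be correlated. When all batches are singletons, the three classes coincide and we write $r(e)$ for the reward of $e$.

### 2.2 Online Environment and Competitive Ratio

In time slot $t$, the decision maker sees $r_t$ and irrevocably accepts a subset of $E_t$. It knows the constraints and the distributions. Except in Theorem 3 and Corollary 1, it also knows the order of the batches.

Let $\mathrm{ALG}(\mathcal F,I)$ be the largest expected reward of an online policy whose accepted set lies in $\mathcal F$, and let $\mathrm{OPT}(\mathcal F,I)=\mathbb E[\max_{S\in\mathcal F}r(S)]$. The prophet factor is
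$$\rho(\mathcal F)=\inf\{\rho\ge1:\ \mathrm{OPT}(\mathcal F,I)\le\rho\cdot\mathrm{ALG}(\mathcal F,I)\text{ for all }I\}.$$
Its maximum over all orders of the batches is denoted by $\bar\rho(\mathcal F)$.

We also use batched contention resolution (Ezra et al. 2020). Here slot $t$ reveals a random ***request*** $R_t\subseteq E_t$, and requests are independent with known distributions. An ***OCRS with factor $\kappa\ge1$*** chooses sets $A_t\subseteq R_t$ online so that $\bigcup_tA_t\in\mathcal F$ and
$$\Pr\{e\in A_t\mid R_t=R\}=1/\kappa\tag{1}$$
for every possible request $R$ and every $e\in R$. Equality is no restriction, since larger probabilities can be lowered by discarding elements.

## 3 Algorithm Design

Our construction has three phases. The ***Weighting*** phase turns costs into weights. The ***Packing*** phase splits a stream of elements into sets of $\mathcal K$. These two phases suffice for Theorem 1, where they serve to analyze the optimal dynamic program. The ***Adoption*** phase turns them into an explicit OCRS.

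### 3.1 Weighting Phase

A size $x\in(0,1]$ has *level* $i$ if $1/k_{i+1}<x\le1/k_i$. It is a ***chain size*** if moreover $x>1/(k_i+1)$, and a ***plain size*** otherwise. Plain sizes have level at least $2$. Following the weighting method of Baker and Coffman (1981), we set $\varphi(0)=0$ and
$$\varphi(x)=\begin{cases}1/k_i,&x\text{ a chain size of level }i,\\[2pt]\big(1+\frac1{k_i+1}\big)x,&x\text{ a plain size of level }i.\end{cases}$$
Note that $\varphi(x)\ge x$. The weight of a set is $\Phi(S)=\sum_{e\in S}\sum_{j\in[m]}\varphi(d_j(e))$.

### 3.2 Packing Phase

We need a packing that uses one *initial bin* and, in expectation, at most $\Phi(S)$ further bins. The number of bins not paid for by weight ends up multiplying $\rho(\mathcal F)$, so it must be exactly one. Algorithm 1 packs the two kinds of sizes separately and lets them share the initial bin at a random boundary.

**Algorithm 1: `Pack` (one budget)**

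1. Draw $\theta$ uniformly from $[0,1]$.
2. Keep a *chain list* and a *plain list* of bins, each numbered $0,1,2,\dots$. Bin $0$ has capacity $\theta$ in the chain list and $1-\theta$ in the plain list. Every other bin has capacity $1$ and is created when first used.
3. If an arriving element has a chain size $x$, round it up to $\varphi(x)$ and put it in the first bin of the chain list where it fits.
4. Otherwise, put it in the first bin of the plain list where it fits.
5. The two bins numbered $0$ together form the initial bin.

For $m$ budgets, `Pack` works in $m$ stages. Stage $1$ runs Algorithm 1 with costs $d_1$. Each bin of stage $j-1$ passes its elements to its own independent copy of Algorithm 1 with costs $d_j$. That copy and its initial bin are created together with the parent bin. The output consists of the bins of stage $m$. Exactly one of them exists at the start, and we call it the initial bin.

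### 3.3 Adoption Phase

Suppose that we are given an OCRS for $\mathcal F$ with factor $\kappa$, and let $\Gamma=\kappa+1+mh$. A request $R$ is *light* if $\Phi(R)<1$ and *heavy* otherwise.

A ***reference run*** draws requests, applies the given OCRS, and passes $A_t$ to `Pack` whenever $R_t$ is light. Let $N_t$ be the number of bins that it creates in slot $t$, and define
$$u_t(R)=\begin{cases}\kappa\,\mathbb E[N_t\mid R_t=R],&R\text{ light},\\1,&R\text{ heavy},\end{cases}\qquad \iota_t=\Gamma-\kappa-\sum_{\tau<t}\mathbb E[u_\tau(R_\tau)].$$

Algorithm 2 follows a single bin of a reference run. It can join a run late because the earlier part of that run is only simulated.

**Algorithm 2: `Adopt`**

1. With probability $\kappa/\Gamma$, start a reference run and adopt its initial bin. Otherwise become *idle*.
2. In slot $t$, if a bin has been adopted, feed the actual request $R_t$ to its run and accept the elements that enter this bin.
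3. If instead the algorithm is idle, it wakes with probability $u_t(R_t)/\iota_t$, where $0/0=0$. On waking:
   - If $R_t$ is heavy, accept all of $R_t$ and stop.
   - If $R_t$ is light, sample a reference run up to slot $t$, conditioned on its last request being $R_t$, with its law reweighted in proportion to $N_t$. Adopt one of its $N_t$ new bins uniformly at random and accept that bin's contents.

## 4 Competitive Ratio Analysis

We state the results here and prove them in Appendix B.

**Theorem 1.** *(Additive Price of Budgets) For each of the three reward classes, every known order, every downward-closed $\mathcal F$ and any $m$ budgets,*
$$\rho(\mathcal F\cap\mathcal K)\le\rho(\mathcal F)+1+mh.$$
*Consequently, the same inequality holds for $\bar\rho$.*

**Theorem 2.** *(Optimality of the Price) For every $m\ge1$ and $\varepsilon>0$, there are a downward-closed $\mathcal F$, an order of singleton batches and $m$ budgets such that*
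$$\rho(\mathcal F\cap\mathcal K)\ge\rho(\mathcal F)+1+mh-\varepsilon.$$
*The same example satisfies $\bar\rho(\mathcal F\cap\mathcal K)\ge\bar\rho(\mathcal F)+mh-\varepsilon$.*

The price is therefore exact as a worst case over families with a given order. Particular families can pay less. For example, a single knapsack with singleton batches has factor at most $3+e^{-2}<2+h$ (Jiang, Ma, and Zhang 2022).

**Theorem 3.** *(Budgets in Contention Resolution) Suppose that every possible request lies in $\mathcal F\cap\mathcal K$ and that $\sum_t\mathbb E[\Phi(R_t)]\le mh$. Both conditions hold if each $R_t$ is distributed as $S\cap E_t$ for one random set $S\in\mathcal F\cap\mathcal K$. Given an OCRS for $\mathcal F$ with factor $\kappa$ on these requests, `Adopt` is an OCRS for $\mathcal F\cap\mathcal K$ with factor $\kappa+1+mh$. In slot $t$, it uses the request distributions and the given OCRS only for slots $1,\dots,t$.*

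The last theorem shows that the factor of an intersection is not bounded by any function of the two separate factors.

**Theorem 4.** *(Failure of General Composition) Let $\varepsilon\in(0,1)$ and $m\ge2$. There are a downward-closed $\mathcal F$ and a partition matroid $\mathcal M$ with $m$ parts such that, with singleton batches in any order,*
$$\rho(\mathcal F)\le1+\varepsilon,\qquad\rho(\mathcal M)\le1+\varepsilon,\qquad\rho(\mathcal F\cap\mathcal M)=\Omega\Big(\frac{\varepsilon^2m}{\log(m/\varepsilon)}\Big).$$

## 5 Applications

In OCGMK, the vertices of a known simple graph arrive in an order that is fixed in advance but unknown. The batch of a vertex consists of its edges to earlier vertices. Edge rewards are independent and additive, and vertex $v$ may be incident to at most $c_v$ accepted edges.

**Corollary 1.** *(Capacitated General Matching) OCGMK with $m$ budgets admits a competitive ratio of $1/(3+mh)$ without knowledge of the order. For one budget, this ratio exceeds $0.213$.*

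Theorem 1 also applies directly to the following known prophet inequalities.

- Matroids have factor at most $2$ (Kleinberg and Weinberg 2012). More generally, $k$-matchoids, which include intersections of $k$ matroids, have factor at most $k+1$ (MacRury, Nuti, and Vondrák 2026). Both results are for singleton batches.
- Combinatorial auctions have factor at most $2$ with XOS buyers (Feldman, Gravin, and Lucier 2015) and at most $4$ with subadditive buyers (Kroll et al. 2026). Here an element is a buyer–item pair, and each buyer forms a batch.

**Corollary 2.** *(Further Budgeted Problems) With a known order and $m$ additional budgets, the prophet factor is at most $k+2+mh$ for $k$-matchoids with singleton batches, $3+mh$ for XOS auctions, and $5+mh$ for subadditive auctions.*

## 6 Conclusion

For a known arrival order, $m$ budgets add exactly $1+mh$ to the prophet factor in the worst case, although prophet inequalities do not compose in general. Three questions remain open. For the worst-order factor $\bar\rho$, we locate the price only between $mh$ and $1+mh$. We do not determine the optimal ratio for OCGMK itself. Finally, our policies use exact dynamic programs, offline optima and expectations, and we have not analyzed efficient implementations.

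## A Related Work

### A.1 Combining Constraints

Feldman, Svensson, and Zenklusen (2021) combine greedy OCRSs for matroids, matchings and knapsacks by multiplying their guarantees. Each knapsack at least doubles their factor. Under random order, Adamczyk and Włodarczyk (2018) obtain a factor of $2^{m+1}(k+2m+1)$ for $k$ matroids and $m$ knapsacks. Lee and Singla (2018) derive an OCRS from a prophet inequality that holds against the ex-ante relaxation. Theorem 1 assumes only a guarantee against the prophet, and we know of no earlier additive bound for arbitrary families.

### A.2 Online Knapsack and Prophet Matching

Dütting et al. (2020) obtain a factor of $5$ for a single knapsack. Jiang, Ma, and Zhang (2022) obtain $3+e^{-2}$, which is tight against the linear relaxation. Their best-fit rule treats sample paths as bins and is the closest precursor of our approach.

The split of rewards into prices and surpluses in Appendix B.2 is standard (Kleinberg and Weinberg 2012; Feldman, Gravin, and Lucier 2015). Corollary 1 uses the resampling step of Ezra et al. (2020) and the capacity rule of Wu et al. (2026). Both of our lower bounds build on the disjoint-groups example of Babaioff, Immorlica, and Kleinberg (2007).

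### A.3 Online Bin Packing

The constant $h$ is the asymptotic ratio of Next-Fit Decreasing (Baker and Coffman 1981) and the limiting ratio of Harmonic (Lee and Lee 1985). Lemma 1 is a classical bound of this kind, which we reprove for completeness. Lemma 2 adapts analyses of First Fit for small items (Johnson et al. 1974) and for divisible sizes (Coffman, Garey, and Johnson 1987).

Neither classical online algorithm gives our constant. Harmonic leaves many bins partly filled, while First Fit has ratio $1.7$ (Garey et al. 1976). The random boundary in Algorithm 1 combines the constant $h$ with a single unpaid bin.

## B Competitive Ratio Analysis

We first analyze `Pack` (Lemmas 1–3). We then prove Theorem 1 (Lemma 4), Theorem 2 (Lemmas 5–6), Theorem 3 and Corollary 1 (Lemma 7), and Theorem 4.

### B.1 Analysis of the Packing Phase

**Lemma 1.** *(Weight of a Feasible Set) Every $S\in\mathcal K$ has $\Phi(S)\le mh$.*

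*Proof.* It suffices to show that finitely many positive sizes with sum at most $1$ have weight at most $h$. Let $i$ be the least level for which the list has no chain size. Remove one chain size of each level $l<i$. Since $1/(k_l+1)=1/k_l-1/k_{l+1}$, the remaining sizes sum to at most $1/k_i$.

Each remaining size $x$ is therefore plain of level at least $i$, or chain of a level $l>i$. In the second case, $\varphi(x)/x<1+1/k_l$. In both cases, $\varphi(x)\le(1+\frac1{k_i+1})x$. The total weight is at most $\sum_{l<i}1/k_l+1/k_i+1/k_{i+1}<h$. □

**Lemma 2.** *(First Fit on One Kind of Size) Consider a list of total weight $W$ that consists only of numbers $1/k_i$ or only of plain sizes. Run First Fit with a bin $0$ of capacity $c\in[0,1]$, followed by bins of capacity $1$. If bin $N\ge1$ is used, then $N<1-c+W$.*

*Proof.* **Overview:** We show that the weight of an item that fits nowhere exceeds the total weight missing from the existing bins.

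**Detailed Proof:** Fix a moment of the run. The *deficit* of a bin is its capacity minus the weight of its contents. Let $D_n$ be the total deficit of bins $0,\dots,n$, where bins $1,\dots,n$ are nonempty. We prove by induction on $n$ that, for every size $x$ of the same kind as the list,
$$x\text{ fits in none of bins }0,\dots,n\quad\Longrightarrow\quad D_n<\varphi(x).\tag{2}$$
For $n=0$, the deficit is at most the free space, which is less than $x\le\varphi(x)$.

For $n\ge1$, let bin $n$ have smallest item $s$, free space $g<x$ and deficit $\delta$. If $\delta\le0$, the induction hypothesis for $x$ proves (2). Assume $\delta>0$. The item $s$ did not fit in an earlier bin when it arrived, so it does not fit there now. Hence $D_n<\varphi(s)+\delta$, and it suffices to show that $\varphi(s)+\delta\le\varphi(x)$.

*Numbers $1/k_i$.* Here $\delta=g$. Each $k_i$ divides $k_{i+1}$, so $1$ and all items in bin $n$ are multiples of $s$. Thus $g$ is a positive multiple of $s$. As $x>g\ge s$, the number $x$ is also a multiple of $s$. Therefore $x\ge g+s$, as required.

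*Plain sizes.* Let $s$ have level $i$, and put $q=k_i+1$ and $a=1+1/q$. Every plain $y\ge s$ has $\varphi(y)\ge ay$. A plain $y>1/q$ has a level $l$ with $2\le l<i$, so $k_l+1\le q/2$ and
$$\varphi(y)\ge ay+y/q>ay+1/q^2.\tag{3}$$
We also have
$$\varphi(s)=as\le1/q+1/q^2,\qquad\delta\le1-a(1-g)=ag-1/q.\tag{4}$$
Since $\delta>0$, it follows that $g>1/(q+1)$.

If $g\ge1/q$, then $x>1/q$. Inequalities (3) and (4) give $\varphi(s)+\delta\le ag+1/q^2<\varphi(x)$.

If $g<1/q$, then bin $n$ has no item above $1/q$, since otherwise (3) would give $\delta<ag-1/q-1/q^2=a(g-1/q)<0$. The load of the bin exceeds $1-1/q$, so it holds at least $q$ items. Therefore
$$s\le(1-g)/q<1/(q+1)<g<x.$$
Now $\varphi(s)<1/q$, and (4) gives $\varphi(s)+\delta<ag<ax\le\varphi(x)$. This proves (2).

Finally, let $x$ be the item that opens bin $N$, and let $W'\le W-\varphi(x)$ be the weight packed before it. By (2), $c+N-1-W'<\varphi(x)$, which proves the lemma. □

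**Lemma 3.** *(Packing Guarantee) On any fixed sequence of elements forming a set $S$, every bin of `Pack` lies in $\mathcal K$. The expected number of bins other than the initial bin is at most $\Phi(S)$.*

*Proof.* Consider one budget. The two parts of the initial bin have total capacity $1$, so all bins are feasible. Elements of size zero enter the initial bin and affect nothing. Let $W_1$ and $W_2$ be the total weights of the chain and plain sizes. By Lemma 2, the number of other bins is at most
$$\lfloor1-\theta+W_1\rfloor+\lfloor\theta+W_2\rfloor.$$
Both $\theta$ and $1-\theta$ are uniform on $[0,1]$, so this expression has mean $W_1+W_2$.

For $m$ budgets, apply this bound inside each bin of stage $j-1$. Stage $j$ increases the expected number of bins by at most $\sum_{e\in S}\varphi(d_j(e))$. Each output bin is contained in a bin of every stage and so respects every budget. □

### B.2 Analysis of the Additive Price

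Fix an instance $I$ and let $\mathcal H=\mathcal F\cap\mathcal K$. Let $J_t(S)$ be the optimal expected reward from slots $t,\dots,T$ under $\mathcal H$ when $S$ has already been accepted. By independence and backward induction, $J_t(S)$ also bounds policies that use past rewards and private randomness.

Put $V_t=J_t(\emptyset)$, so that $V_1=\mathrm{ALG}(\mathcal H,I)$ and $V_{T+1}=0$. Define
$$\lambda_t=\max\{r_t(A)+J_{t+1}(A):A\subseteq E_t,\ A\in\mathcal H\}.$$
Then $\lambda_t$ is a function of $r_t$, and
$$\lambda_t\ge V_{t+1},\qquad\mathbb E[\lambda_t]=V_t.\tag{5}$$

We charge $\lambda_t$ per unit of weight in slot $t$. The *net instance* $I'$ has rewards
$$w_t(A)=\max_{A'\subseteq A}\big[r_t(A')-\lambda_t\Phi(A')\big].$$
These functions are independent and monotone, with $w_t(\emptyset)=0$. They also stay in the reward class. For additive rewards, each coefficient is reduced by its price and truncated at zero. For XOS rewards, the same happens in each additive clause. For subadditive rewards, split a maximizer $C$ for $A\cup B$ into $C\cap A$ and $C\setminus A$.

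**Lemma 4.** *(Net Reward without Budgets) $\mathrm{ALG}(\mathcal F,I')\le V_1$.*

*Proof.* **Overview:** We pack the selections of an optimal policy for $I'$. The initial bin earns at most $V_1$, and the charges pay for all other bins.

**Detailed Proof:** Take an optimal deterministic policy for $(\mathcal F,I')$. Let $A_t$ be a subset of its selection in slot $t$ that attains the maximum defining $w_t$. Then $A_t$ depends only on $r_1,\dots,r_t$, and
$$\mathrm{ALG}(\mathcal F,I')=\sum_t\mathbb E\big[r_t(A_t)-\lambda_t\Phi(A_t)\big].\tag{6}$$
Feed $A_1,A_2,\dots$ to `Pack`, using a fixed order within each batch. Every bin lies in $\mathcal K$ by Lemma 3 and in $\mathcal F$ by downward closure.

The initial bin is the output of an online policy for $\mathcal H$, so its expected reward is at most $V_1$. Now condition on everything up to the end of slot $t$, and consider a bin created in that slot with current contents $A\subseteq E_t$. Its later contents form an online continuation from $A$. Its conditional expected reward is thus at most $r_t(A)+J_{t+1}(A)\le\lambda_t$.

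Let $n_t$ be the expected number of bins created in slot $t$, given $r_1,\dots,r_t$. By subadditivity,
$$\sum_t\mathbb E[r_t(A_t)]\le V_1+\sum_t\mathbb E[\lambda_tn_t].\tag{7}$$

Put $s_t=\sum_{\tau\le t}(\Phi(A_\tau)-n_\tau)$, with $s_0=0$. For fixed rewards, the input to `Pack` is fixed, so Lemma 3 gives $s_t\ge0$. Moreover, $s_{t-1}$ is independent of $\lambda_t$. Combining (5)–(7),
$$\begin{aligned}\mathrm{ALG}(\mathcal F,I')&\le V_1+\sum_t\mathbb E[\lambda_t(s_{t-1}-s_t)]\\&\le V_1+\sum_t\big(V_t\,\mathbb E[s_{t-1}]-V_{t+1}\,\mathbb E[s_t]\big)=V_1.\qquad\square\end{aligned}$$

*Proof of Theorem 1.* Let $S\in\mathcal H$ and $A=S\cap E_t$. By definition, $r_t(A)\le w_t(A)+\lambda_t\Phi(A)$. Since $A\in\mathcal H$, we also have $r_t(A)\le\lambda_t$. Hence
$$\begin{aligned}r_t(A)&\le w_t(A)+\lambda_t\min\{1,\Phi(A)\}\\&\le w_t(A)+V_{t+1}\Phi(A)+(\lambda_t-V_{t+1}).\end{aligned}$$
Sum over $t$, and use $V_{t+1}\le V_1$ and Lemma 1:
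$$r(S)\le\sum_tw_t(S\cap E_t)+mhV_1+\sum_t(\lambda_t-V_{t+1}).$$
By (5), the last sum has mean $V_1$. Maximizing over $S$, taking expectations and applying Lemma 4 gives
$$\mathrm{OPT}(\mathcal H,I)\le\mathrm{OPT}(\mathcal F,I')+(1+mh)V_1\le(\rho(\mathcal F)+1+mh)V_1.\qquad\square$$

### B.3 Optimality of the Price

Fix $\varepsilon>0$. Choose $\ell\ge1$ so that $h_\ell=\sum_{i\le\ell}1/k_i$ satisfies $mh_\ell\ge mh-\varepsilon$. Put
$$Q=m\ell,\qquad C=(1+\sqrt2/\varepsilon)^2(Q^2+Q),\qquad n=\lceil C/(4\varepsilon)\rceil.$$
For positive integers $L,N,M$, the ground set has three parts.

- The ***core*** consists of $L$ blocks. Each block has $N$ disjoint *long groups* of $n$ elements, followed by $N$ *short groups* of one element. Let $\mathcal G$ be the family of sets formed by choosing one group from every block.
- The ***tickets*** form an array with one column for each $(j,i)\in[m]\times[\ell]$ and $M$ rows for each $G\in\mathcal G$. We write $G_b$ for the set associated with row $b$.
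- There is one ***final element*** $z$.

A set $S$ belongs to $\mathcal F$ if $S\setminus\{z\}$ is contained in one column, or in the union of some row $b$ with $G_b$. The tickets arrive first, then the blocks, and then $z$.

**Lemma 5.** *(Factor without Budgets) For all $L,N,M$, we have $\rho(\mathcal F)\le n+1+2\varepsilon$ and $\bar\rho(\mathcal F)\le n+2+2\varepsilon$.*

*Proof.* **Overview:** An online policy can take a whole column, so only a few rows can be valuable. These rows reach too few core sets to help the prophet.

**Detailed Proof:** Fix any instance. The element $z$ adds the same amount to ALG and OPT, so we remove it. Unless all rewards vanish, we may scale so that $\mathrm{ALG}=1$. Every fixed feasible set then has expected reward at most $1$.

In any system with singleton batches and feasible singletons, the optimal values $V_t$ from the empty set satisfy $V_t\ge\mathbb E\max\{r(e_t),V_{t+1}\}$, where $e_t$ arrives in slot $t$. Therefore
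$$\sum_{t<t'}\mathbb E(r(e_t)-V_1)^+\le V_1-V_{t'}.\tag{8}$$

Let $\tau_B$ be the optimal online reward of block $B$ alone. The optimal online reward of the core is $\tau=\sum_B\tau_B\le1$. Truncate the rewards in block $B$ at $\tau_B$ and those of tickets at $1$, and call the result $\bar r$.

By (8) applied to each block, the expected total amount removed from the core is at most $\tau$. By (8) applied to the whole system, the amount removed from the tickets is at most $1-\tau$ in the stated order, and at most $1$ in any order. Truncation thus costs at most $1$ in the stated order and at most $2$ in any order.

Every $G\in\mathcal G$ has $\bar r(G)\le n\tau\le n$. Let $Y$ be the total truncated reward of all tickets. Call a row *rich* if its truncated reward exceeds $\varepsilon$, and put
$$Z=Y+\sum_{b\text{ rich}}\bar r(G_b).$$
Every feasible set has truncated reward at most $\max\{n+\varepsilon,Z\}$.

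Both $Y$ and $\bar r(G)$ are sums of independent $[0,1]$-valued variables, with means at most $Q$ and $1$, respectively. Hence $\mathbb E[Y^2]\le Q^2+Q$ and $\mathbb E[\bar r(G)^2]\le2$. There are at most $Y/\varepsilon$ rich rows, and the core is independent of the tickets. Minkowski's inequality gives
$$\mathbb E[Z^2\mid\text{tickets}]\le(1+\sqrt2/\varepsilon)^2Y^2.$$
So $\mathbb E[Z^2]\le C$. Since $(Z-n)^+\le Z^2/(4n)$, the expected truncated optimum is at most $n+2\varepsilon$. Adding the cost of truncation proves both bounds. □

**Lemma 6.** *(Factor with Budgets) For suitable $L,N,M$ and costs, $\rho(\mathcal F\cap\mathcal K)\ge n+2+mh-2\varepsilon$.*

*Proof.* **Overview:** The budgets limit the value of a column to $1$ but leave every row feasible. The prophet collects a full row together with its best core set.

**Detailed Proof:** Let $1/p$ be a large integer, $L=1/p^2$, and $N\ge1/p$. Put $\delta=1/(k_{\ell+1}(\ell+nL))$. Costs and independent rewards are as follows, with all unlisted costs and rewards equal to zero.

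| Element | Cost | Reward |
|---|---|---|
| Ticket in column $(j,i)$ | $\frac1{k_i+1}+\delta$ in budget $j$ | $1/k_i$ with probability $p$ |
| Element of a long group | $\delta$ in budget $1$ | $1/L$ with probability $p$ |
| Element of a short group | $\delta$ in budget $1$ | $1/(pL)$ with probability $p/N$ |
| $z$ | $1$ in every budget | $1/p$ with probability $p$ |

Since $\sum_{i\le\ell}1/(k_i+1)=1-1/k_{\ell+1}$, each row $b$ together with $G_b$ lies in $\mathcal K$. At most $k_i$ tickets of column $(j,i)$ fit together. The element $z$ fits with no other element.

*Online reward.* A policy earns at most $(1+np)/L$ in expectation from one block. Indeed, if it enters a long group, it gains at most $1/L$ at once and at most $np/L$ in expectation afterwards. Otherwise it gains at most the total mean $1/L$ of the short groups. The core is therefore worth at most $1+np$ online. Also, each fixed $G\in\mathcal G$ has mean at most $np$, and each core reward is at most $p$.

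Condition on the history up to the first acceptance, or up to the arrival of $z$ if nothing has been accepted.

- If the first accepted element is a ticket in row $b$, the final set stays within its column or within row $b$ and $G_b$. In either case, its reward is at most $1$ plus the reward of the later elements of row $b$ and $G_b$. The conditional mean is at most $1+(Q+n)p$.
- If it is a core element, the conditional mean is at most $p+1+np$.
- If nothing is accepted before $z$, the conditional mean is at most $1$.

Thus $\mathrm{ALG}\le1+(Q+n)p$.

*Offline reward.* In each block, the prophet can take a nonzero short group if there is one, and the best long group otherwise. As $N\to\infty$, the expected reward of the resulting set $G$ tends to
$$(1-e^{-p})/p+e^{-p}n\ge(1-p)(n+1).$$
For fixed $N$ and $M\to\infty$, with probability tending to $1$ every $G\in\mathcal G$ has a row whose tickets are all nonzero. Such a row adds $mh_\ell$. By taking $z$ instead whenever it is nonzero, the prophet earns at least
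$$1+(1-p)\big(mh_\ell+(1-p)(n+1)\big)-o(1).$$
Choosing $p$ small, then $N$ large, and then $M$ large proves the lemma. □

*Proof of Theorem 2.* Combine Lemmas 5 and 6, use $\bar\rho\ge\rho$, and replace $\varepsilon$ by $\varepsilon/4$. □

### B.4 Analysis of the Adoption Phase

**Lemma 7.** *(Validity of the Waking Probability) Under the assumptions of Theorem 3, $u_t(R)\le\iota_t$ for every possible request $R$.*

*Proof.* Let $R$ be light, and condition the reference run on $R_t=R$. This does not change its law before slot $t$. The input to `Pack` is independent of the randomness of `Pack`, so Lemma 3 and (1) give
$$\kappa\sum_{\tau<t}\mathbb E[N_\tau]+u_t(R)\le\sum_{\tau<t}\mathbb E\big[\Phi(R_\tau)\mathbf 1_{\{R_\tau\text{ light}\}}\big]+1,$$
where we used $\Phi(R)<1$. For heavy $R$, the same inequality follows by applying Lemma 3 up to slot $t-1$.

Next, $\mathbb E[u_\tau(R_\tau)]=\kappa\mathbb E[N_\tau]+\Pr\{R_\tau\text{ heavy}\}$, and the last probability is at most $\mathbb E[\Phi(R_\tau)\mathbf 1_{\{R_\tau\text{ heavy}\}}]$. Hence
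$$\sum_{\tau<t}\mathbb E[u_\tau(R_\tau)]+u_t(R)\le mh+1=\Gamma-\kappa.\qquad\square$$

*Proof of Theorem 3.* **Overview:** Every bin of every reference run is followed with probability $\kappa/\Gamma$ times the probability of that run.

**Detailed Proof:** The sufficient condition in the statement follows from downward closure and Lemma 1. The accepted set is empty, a single heavy request, or a bin of a reference run, so it lies in $\mathcal F\cap\mathcal K$. From the slot in which a bin is adopted, its run uses the actual requests. Only requested elements are therefore accepted.

By Lemma 7 and induction, the algorithm is idle at the start of slot $t$ with probability $\iota_t/\Gamma$, independently of $R_t$. A heavy request is thus accepted with probability $1/\Gamma$.

Let $P$ be the law of a reference run $\omega$ up to slot $\tau$. Suppose that its last request $R$ is light, and write $\nu=\mathbb E[N_\tau\mid R_\tau=R]$. A given bin created in slot $\tau$ is adopted, together with $\omega$, with probability
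$$\frac{\iota_\tau}{\Gamma}\cdot\Pr\{R_\tau=R\}\cdot\frac{\kappa\nu}{\iota_\tau}\cdot\frac{N_\tau(\omega)P(d\omega\mid R_\tau=R)}{\nu}\cdot\frac1{N_\tau(\omega)}=\frac\kappa\Gamma P(d\omega).$$
The initial bin has the same multiplier $\kappa/\Gamma$. After adoption, the run continues according to its reference law.

For a light request, each element of $A_t$ lies in exactly one bin. Summing over bins, we obtain for light $R$ and $e\in R$
$$\Pr\{e\text{ accepted}\mid R_t=R\}=\frac\kappa\Gamma\Pr\{e\in A_t\mid R_t=R\}=\frac1\Gamma.$$
Finally, $u_t$, $\iota_t$ and the sampled runs involve only slots up to $t$. □

*Proof of Corollary 1.* Let $S^*$ be the offline optimum under the capacities and budgets, with fixed tie-breaking, and let $y_e=\Pr\{e\in S^*\}$. In slot $t$, keep the rewards of $E_t$ and resample all others. Let $R_t$ be the intersection of the resulting optimum with $E_t$. The pairs $(r_t,R_t)$ are independent, and each has the law of $(r_t,S^*\cap E_t)$.

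For the capacities, we use the rule of Wu et al. (2026). For an earlier vertex $v$, let $n_v$ be its remaining capacity, and let $Y_v\le c_v$ be the sum of $y_e$ over its edges in earlier batches. Select a requested edge to $v$ with probability $n_v/(2c_v-Y_v)\le1$.

This respects the capacity of $v$, which has at most one edge in the batch. It respects that of the arriving vertex because $R_t$ is feasible. Inductively, each earlier edge $e$ was selected with probability $y_e/2$, so $\mathbb E[n_v]=c_v-Y_v/2$. As $n_v$ is independent of $R_t$, equation (1) holds with $\kappa=2$.

Theorem 3 now gives an OCRS with factor $3+mh$, and no step uses the future order. This scheme sees the rewards only through the requests. Its expected reward is therefore $\sum_t\mathbb E[r_t(R_t)]/(3+mh)=\mathrm{OPT}/(3+mh)$. □

### B.5 Failure of General Composition

We use the following result of Alaei (2014). When at most $c$ elements with independent rewards may be selected, in any order some online policy earns at least a fraction $1-1/\sqrt{c+3}$ of the ex-ante bound
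$$\min_{\theta\ge0}\Big[c\theta+\sum_e\mathbb E(r(e)-\theta)^+\Big].$$

*Proof of Theorem 4.* **Overview:** We use the rows and columns of a grid. If many rows are valuable, then so is some column. If few are, concentration makes a fixed choice nearly optimal. The capacities remove the option of taking a column.

**Detailed Proof:** Put $\eta=\varepsilon/7$ and $c=\lceil\eta^{-2}\ln(3m/\eta)\rceil$, so that $1/\sqrt{c+3}\le\eta$. Let $E$ be a grid with $m^m$ rows and $m$ columns. A *line* is a row or a column. Let $\mathcal F$ consist of the sets $S$ with $|S\setminus R|\le c$ for some line $R$. Let $\mathcal M$ allow at most $c$ elements in each column. Alaei's result, applied to each column, gives $\rho(\mathcal M)\le1/(1-\eta)\le1+\varepsilon$.

*The factor of $\mathcal F$.* Fix a nonzero instance. For $R\subseteq E$, define
$$\Lambda_R=\mathbb E[r(R)]+\min_{\theta\ge0}\Big[c\theta+\sum_{e\notin R}\mathbb E(r(e)-\theta)^+\Big].$$
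The least minimizer $\theta_R$ is the least $\theta\ge0$ with $\sum_{e\notin R}\Pr\{r(e)>\theta\}\le c$. Hence $\theta_R\le\tau:=\theta_\emptyset$. Also, $\Lambda_\emptyset\le\Lambda_R\le\Lambda_\emptyset+\mathbb E[r(R)]$.

Scale so that the maximum of $\Lambda_R$ over lines is $1$. Taking all of a maximizing line and running Alaei's policy outside it shows that $\mathrm{ALG}\ge1-\eta$. Moreover, $c\tau\le1$, and summing over columns gives $\mathbb E[r(E)]\le m$.

Merge the rows of mean less than $\eta$ into groups of mean less than $2\eta$, all but at most one of which have mean at least $\eta$. These groups, the other rows and the columns form a collection $\mathcal R$ of at most $m+m/\eta+1\le3m/\eta$ sets. Every line is contained in a member of $\mathcal R$, and $\Lambda_R\le1+2\eta$ for all $R\in\mathcal R$.

Put $X=\sum_e(r(e)-\tau)^+$ and
$$Z_R=c\theta_R+\sum_{e\in R}\min\{r(e),\tau\}+\sum_{e\notin R}\big(\min\{r(e),\tau\}-\theta_R\big)^+.$$
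If $|S\setminus R|\le c$, then $r(S)\le X+Z_R$. Furthermore, $\mathbb E[X+Z_R]=\Lambda_R$.

The variable $cZ_R$ is a nonnegative constant plus a sum of independent $[0,1]$-valued terms. Since $e^\eta-1\le\eta(1+\eta)$,
$$\mathbb E\big[e^{\eta cZ_R}\big]\le e^{\eta(1+\eta)c\,\mathbb E[Z_R]}.$$
Summing over $\mathcal R$ and applying Jensen's inequality yields
$$\mathbb E\Big[\max_{R\in\mathcal R}Z_R\Big]\le(1+\eta)(1+2\eta-\mathbb E[X])+\frac{\ln(3m/\eta)}{\eta c}.$$
Thus $\mathrm{OPT}\le(1+\eta)(1+2\eta)+\eta\le1+5\eta$, and
$$\rho(\mathcal F)\le\frac{1+5\eta}{1-\eta}\le1+7\eta=1+\varepsilon.$$

*The factor of the intersection.* Let each reward be $1$ with probability $1/m$ and $0$ otherwise. Every row lies in $\mathcal F\cap\mathcal M$, and with probability at least $1-1/e$ some row consists entirely of ones. Hence $\mathrm{OPT}\ge(1-1/e)m$.

Every set in $\mathcal F\cap\mathcal M$ meets at most $2c$ rows. When a policy first accepts an element of a row, it gains at most $1$, and the later elements of that row have conditional mean less than $1$ in total. Hence $\mathrm{ALG}\le4c$, and $\rho(\mathcal F\cap\mathcal M)\ge m/(7c)$. □
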